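# A Note on Monotone Sets of Clauses with an LGG: From Treewidth k to k+1 Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which clauses must be added to the clauses of treewidth at most $k\ge1$ so that least general generalizations (LGGs) exist inside the enlarged set. Among sets closed under deleting literals there is a least solution: the $(k+1)$-colorable clauses. We also show that if the clauses defined by a proper subgraph-closed class of graphs have an LGG operator, then the class has bounded chromatic number. We determine all such classes that are closed under gluing. The results concern function-free clauses in any language with a binary predicate and infinitely many constants.

## 1 Introduction

This paper is about sets of clauses in which one can compute least general generalizations (LGGs) [11] without leaving the set. Horváth and Turán [6] showed that rooted directed forests allow this. Bounded LGG [8] is available for every set, but its result may lie outside the set. Kuželka and Ramon [7] therefore introduced *LGG in a set*. They proved that it can fail to exist for clauses of treewidth 1 and left higher treewidth open. Their result invites a further question: *what has to be added to such a set to repair it?* We require the repaired set to be *monotone*, that is, closed under deleting literals. Sets with an LGG operator are not closed under intersection, so there need not be a least repair. For paths there is none (Example 1).

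For treewidth the question has an exact answer. We assume throughout that clauses are function-free and that the language has a binary predicate and infinitely many constants. For every $k\ge1$, the least monotone set that has an LGG operator and contains all clauses of treewidth at most $k$ is the set of $(k+1)$-colorable clauses (Theorem 3). Thus trees force all bipartite clauses, and every monotone repair has NP-hard θ-subsumption. The question left open in [7] is settled as a by-product.

Colorability also governs the sets defined by a subgraph-closed class of Gaifman graphs. If such a set has an LGG operator, then the class contains all graphs or has bounded chromatic number (Theorem 1). Suppose that the class is also closed under disjoint unions and gluing at a vertex. Then an LGG operator exists exactly when the class consists of all graphs, or of the $H$-colorable graphs for a finite vertex-transitive graph $H$ (Theorem 2).

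Apart from [7], the closest work is by Barceló, Romero and Zeume [2], who study when a conjunctive query has a best overapproximation of a fixed width. Nešetřil and Ossona de Mendez [10] study bounds and suprema of graph classes in the homomorphism order. In both papers the class is given, whereas here it is the unknown. We borrow three ideas. The positive construction adapts the categorical product of graphs [5]. The passage from tree-like clauses to a stable family of tuples is familiar from existential pebble games [2,3]. The two-stage random coloring in Lemma 3 follows the pattern of Alon's lower bound on choice numbers [1].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$.

**Graphs.** Graphs are finite, simple and undirected. A graph is *$H$-colorable* if it has a homomorphism to $H$, and *$r$-colorable* if it is $K_r$-colorable. A *coloring* is an arbitrary map on the vertices unless we call it proper. Every graph is homomorphically equivalent to a subgraph, its *core*, all of whose endomorphisms are automorphisms [5]. A class of graphs is *monotone* if it is closed under subgraphs. To avoid trivialities, all classes are assumed to contain $K_2$.

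**Fractional colorings.** We use the following form of linear programming duality [12, Chapter 3]. Suppose that, for every nonnegative weighting of its vertices, $G$ has an independent set with at least a $1/a$ fraction of the total weight. Then, for some integer $b\ge1$, the vertices can be assigned $b$-element subsets of a palette of at most $ab$ colors so that adjacent vertices receive disjoint sets.

**Clauses.** A clause is a finite set of literals whose arguments are variables or constants. We regard the sign of a literal as part of its predicate, and we identify clauses that differ by a renaming of variables. The language contains a binary predicate $e$ and infinitely many constants. It may contain further predicates of any arity.

A *vocabulary* $\Sigma$ is a finite set of predicates and constants that includes $e$. For a finite set $Z$ of variables, $K_\Sigma(Z)$ is the clause consisting of all literals that can be built from $\Sigma$ and $Z$.

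**θ-subsumption and LGG.** We write $A\preceq_\theta B$ if $A\theta\subseteq B$ for some substitution $\theta$. Any clauses $A_1,\dots,A_n$ have a greatest lower bound in this quasi-order, their ordinary LGG [11].

**Gaifman graphs.** The vertices of the Gaifman graph of a clause are its variables. Two distinct variables are adjacent if they share a literal. Treewidth and colorability of a clause refer to this graph. We write $\mathcal X(\mathcal G)$ for the set of clauses whose Gaifman graphs lie in $\mathcal G$, and $\mathcal T_k$ for the set of clauses of treewidth at most $k$. Every clause in $\mathcal T_k$ is $(k+1)$-colorable.

## 3 LGG in a Set and LGG Extensions

The first of the following definitions is from [7].

**Definition 1 (LGG in a set).** An *LGG in $\mathcal X$* of $A_1,\dots,A_n\in\mathcal X$ is a greatest lower bound of these clauses in $(\mathcal X,\preceq_\theta)$. The set $\mathcal X$ *has an LGG operator* if such a bound exists for all $n\ge1$ and all $A_1,\dots,A_n\in\mathcal X$.

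**Definition 2 (LGG extension).** An *LGG extension* of $\mathcal X$ is a monotone set of clauses that contains $\mathcal X$ and has an LGG operator.

An LGG extension need not be defined by a class of graphs, and its operator need not agree with the ordinary LGG. Colorability gives a family of examples.

**Proposition 1.** *For every nonempty graph $H$, the set of $H$-colorable clauses has an LGG operator.*

*Proof.* Let $P$ be the ordinary LGG of the given clauses. Introduce a variable $x^h$ for every term $x$ of $P$ and every $h\in V(H)$. Take a literal of $P$ and replace each argument $x$ by some $x^h$, independently at each position. Constant arguments may also be left unchanged. Let $P^H$ consist of all literals obtained in this way in which any two distinct variables have adjacent superscripts.

The map $x^h\mapsto h$ shows that $P^H$ is $H$-colorable, and the map $x^h\mapsto x$ shows that $P^H\preceq_\theta P$. If $C$ has an $H$-coloring $f$ and $C\theta\subseteq P$, then $v\mapsto(v\theta)^{f(v)}$ maps $C$ into $P^H$. □

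If the arities are at most $d$, then $|P^H|\le(|V(H)|+1)^d|P|$.

All our lower bounds use the next lemma. Fix a vocabulary $\Sigma$ and distinct constants $a_1,\dots,a_n\notin\Sigma$. A term $x$ has *mark $i$* in a clause if the clause contains $e(x,a_i)$. A *marked clause* is a clause over $\Sigma$ together with some literals $e(x,a_i)$, where $x$ is a variable and no variable receives two marks.

**Lemma 1.** *Let $\mathcal X$ have an LGG operator and contain all clauses with at most two variables. Then there is $D\in\mathcal X$ such that*

1. *every marked clause in $\mathcal X$ θ-subsumes $D$, and*
2. *every term with a mark in $D$ is a variable and has only one mark.*

*Proof.* Let $D$ be an LGG in $\mathcal X$ of the clauses
$$B_j=K_\Sigma(\{Y,Z\})\cup\{e(Y,a_j)\}\cup\{e(Z,a_i):i\ne j\},\qquad j\in[n].$$
A marked clause maps into $B_j$ by sending the variables with mark $j$ to $Y$ and all other variables to $Z$. This gives (1).

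Now let $D\theta_j\subseteq B_j$. If $e(x,a_i)\in D$, then $x\theta_i=Y$ and $x\theta_j=Z$ for all $j\ne i$. This gives (2). □

For classes of graphs, Lemma 1 takes the following form.

**Lemma 2.** *Let $\mathcal G$ be monotone and let $\mathcal X(\mathcal G)$ have an LGG operator. For every $n$ there are $H_n\in\mathcal G$ and $\pi:V(H_n)\to[n]$ with the following property. For every $G\in\mathcal G$ and every $c:V(G)\to[n]$, there is a map $\sigma:V(G)\to V(H_n)$ with $\pi\circ\sigma=c$ that sends adjacent vertices to equal or adjacent vertices.*

We call $\sigma$ a *lift* of $c$.

*Proof.* Apply Lemma 1 with $\Sigma=\{e\}$. Let $H_n$ be the Gaifman graph of $D$ restricted to the marked variables, and let $\pi$ give their marks. Encode $G$ and $c$ by the literals $e(u,v)$ for edges $uv$ and $e(v,a_{c(v)})$ for vertices $v$. This is a marked clause in $\mathcal X(\mathcal G)$. A substitution mapping it into $D$ is a lift. □

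The next example shows that a least LGG extension need not exist.

*Example 1.* Let $\mathcal P$ be the class of disjoint unions of paths. For $\ell\ge3$, let $\mathcal S_\ell$ be the class of graphs in which any two vertices of degree at least 3 are at distance at least $\ell$. We first check that $\mathcal X(\mathcal S_\ell)$ is an LGG extension of $\mathcal X(\mathcal P)$.

Let $P$ be the ordinary LGG of the given clauses. Suppose that $C\theta\subseteq P$ and that $C$ has Gaifman graph $G\in\mathcal S_\ell$. Extend the set of vertices of degree at least 3 to a maximal set $Z$ of vertices at pairwise distance at least $\ell$. The components of $G-Z$ are paths with fewer than $2\ell$ vertices. Identify vertices of $Z$ that have the same $\theta$-image. Then identify components of $G-Z$ along isomorphisms that preserve $\theta$-images and adjacency to the merged vertices of $Z$, keeping one component of each kind.

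The resulting clause $C'$ satisfies $C\preceq_\theta C'\preceq_\theta P$, and its number of variables is bounded in terms of $P$ and $\ell$. Vertices outside $Z$ still have degree at most 2, and distinct merged vertices of $Z$ are still at distance at least $\ell$. So $C'\in\mathcal X(\mathcal S_\ell)$. There are finitely many possible clauses $C'$, and their variable-disjoint union is the required LGG.

Suppose now that $\mathcal X(\mathcal P)$ has a least LGG extension, and apply Lemma 1 to it with $n=5$. The clause $D$ lies in every $\mathcal X(\mathcal S_\ell)$. Hence each component of its Gaifman graph has at most one vertex of degree at least 3.

Every word over $[5]$ without equal consecutive letters is the sequence of marks along a walk in this graph. A single component realizes all these words, since otherwise we could join missing words, one for each component, into a word missing from all of them. Choose four letters that do not mark a vertex of degree at least 3 in this component. They form $4\cdot3^L$ such words of length $L+1$. There are only $O(2^L)$ walks of length $L$ through vertices of degree at most 2, a contradiction.

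## 4 No LGGs in Proper Monotone Classes of Unbounded Chromatic Number

We begin with sets defined by classes of graphs. By Proposition 1, every class of bounded chromatic number lies in a proper monotone class whose clauses have an LGG operator. The next theorem shows that no other class does.

**Theorem 1.** *Let $\mathcal G$ be a monotone class other than the class of all graphs. If $\mathcal X(\mathcal G)$ has an LGG operator, then $\mathcal G$ has bounded chromatic number.*

*Proof.* Choose $m$ with $K_m\notin\mathcal G$. Put $n=16m$, $N=|V(H_n)|\ge n$ and $\varepsilon=1/\log_2N$. We first bound the fractional chromatic number.

Let $G\in\mathcal G$ have vertices $v_1,\dots,v_s$ with weights $w_1\ge\dots\ge w_s\ge0$. Call a sequence *feasible* if it equals $(\sigma(v_1),\dots,\sigma(v_i))$ for some $i\ge0$ and some lift $\sigma$ of a coloring $V(G)\to[n]$. For a feasible sequence $p$, let $L(p)$ be the set of those $x$ for which $px$ is feasible. The step from $p$ to $px$ is *central* if $x$ is adjacent in $H_n$ to every other member of $L(p)$. The central choices form a clique, so there are fewer than $m$ of them.

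By first choosing the positions of the non-central steps, we see that at most
$$2^i m^iN^{\varepsilon i}=(4m)^i$$
feasible sequences of length $i$ have at most $\varepsilon i$ non-central steps.

Fix one lift for each coloring, and choose the coloring uniformly at random. A sequence of length $i$ determines the first $i$ colors, so it begins the lift with probability at most $n^{-i}$. Since $\sum_{i\ge1}(4m/n)^i<1$, some lift $\sigma$ has more than $\varepsilon i$ non-central steps among its first $i$, for every $i\in[s]$. Let $W$ be the set of vertices at which $\sigma$ makes a non-central step. With $w_{s+1}=0$, the weight of $W$ is
$$\sum_{i=1}^s(w_i-w_{i+1})\,|W\cap\{v_1,\dots,v_i\}|\ \ge\ \varepsilon\sum_{i=1}^s w_i .$$

For $v_j\in W$, choose $y_j\in L(\sigma(v_1),\dots,\sigma(v_{j-1}))$ that is neither equal nor adjacent to $\sigma(v_j)$. Suppose that $v_i,v_j\in W$, $i<j$ and $(\sigma(v_i),y_i)=(\sigma(v_j),y_j)$. Some lift sends $v_i$ to $\sigma(v_i)$ and $v_j$ to $y_j$. These images are distinct and non-adjacent, so $v_iv_j$ is not an edge.

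Thus $W$ is a union of at most $N^2$ independent sets. One of them carries at least a $1/a$ fraction of the total weight, where $a=N^2/\varepsilon$ does not depend on $G$.

Now fix an integer $q>a$ and apply this bound to $H_q\in\mathcal G$. For some $b\ge1$, its vertices can be assigned $b$-element sets from a palette of at most $ab$ colors, with disjoint sets on adjacent vertices.

Suppose that some $G\in\mathcal G$ has chromatic number exactly $qb$. Take a proper coloring $v\mapsto(c(v),j(v))\in[q]\times[b]$ and a lift $\sigma$ of $c$ to $H_q$. Give $v$ the $j(v)$-th color in the set of $\sigma(v)$. Let $uv$ be an edge. If $\sigma(u)\ne\sigma(v)$, then their sets are disjoint. If $\sigma(u)=\sigma(v)$, then $c(u)=c(v)$ and hence $j(u)\ne j(v)$. We have properly colored $G$ with at most $ab<qb$ colors, a contradiction.

Deleting a vertex lowers the chromatic number by at most one. Hence every graph in $\mathcal G$ has chromatic number less than $qb$. □

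For example, graphs of girth at least $g$ have unbounded chromatic number [4]. The only monotone class that contains them and gives an LGG operator is therefore the class of all graphs.

## 5 LGGs in Monotone Classes Closed under Gluing

A class is *closed under gluing* if it contains the union of any two of its members that share at most one vertex. Examples are the graphs of treewidth at most $k$, the planar graphs and the triangle-free graphs. For such classes, Proposition 1 accounts for all proper classes with an LGG operator.

**Theorem 2.** *Let $\mathcal G$ be monotone and closed under gluing. Then $\mathcal X(\mathcal G)$ has an LGG operator if and only if $\mathcal G$ is the class of all graphs or the class of $H$-colorable graphs for a finite vertex-transitive graph $H$.*

*Proof.* Sufficiency follows from the ordinary LGG and Proposition 1. For necessity, we first show that $\mathcal G$ is closed under *duplicating* a vertex, that is, adding a new vertex with the same neighbors.

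Let $F\in\mathcal G$ have $s+1$ vertices, and let $v\in V(F)$. We may assume $s\ge1$. Put $N=|V(H_{s+2})|$ and choose $M>s$ with $2^{M-s}>N^s$. For a vertex $x$ of $H_M$, call $\pi(x)$ its *type*. For an $s$-element set $I\subseteq[M]\setminus\{\pi(x)\}$, an *$I$-copy at $x$* is a copy of $F$ in which $x$ plays the role of $v$ and the other vertices have the types in $I$, one each.

Put $U_0=V(H_M)$. Let $U_{i+1}$ consist of those $x\in U_i$ that have an $I$-copy inside $U_i$ for every such $I$. We claim that no $U_i$ is empty.

Let $T_0$ be a single vertex of type 1. Obtain $T_{i+1}$ from $T_i$ by attaching a new $I$-copy at every vertex, for every admissible $I$. Closure under gluing gives $T_i\in\mathcal G$. Lift its assignment of types to $H_M$. The lift is injective on every attached copy, because the types in a copy are distinct. By induction on $j\le i$, it maps $V(T_{i-j})$ into $U_j$. This proves the claim.

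The sequence $(U_i)$ therefore stabilizes at a nonempty set $U$, and every vertex of $U$ has all its $I$-copies inside $U$. In particular, all types occur in $U$. Renumber the types so that $1,\dots,s$ are the least frequent in $U$. Let $S\subseteq U$ consist of the vertices of these types, and put $R=U\setminus S$. Then $|R|\ge(M-s)|S|/s$, so $2^{|R|}>N^{|S|}$.

Color each vertex of $S$ by its type, and color $R$ arbitrarily with $s+1$ and $s+2$. Each of these $2^{|R|}$ colorings of the subgraph induced by $U$ lifts to $H_{s+2}$. Hence two different colorings have lifts $\sigma,\sigma'$ that agree on $S$. Take $x\in R$ on which the colorings differ, and an $[s]$-copy at $x$ inside $U$. Its two images share the $s$ vertices coming from $S$, whereas $\sigma(x)\ne\sigma'(x)$. Together they form $F$ with $v$ duplicated. This graph is a subgraph of $H_{s+2}$, so it belongs to $\mathcal G$.

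Now assume that $\mathcal G$ is not the class of all graphs. By Theorem 1, its members are $q$-colorable for some $q$. A lift of a proper coloring is a homomorphism, so every member is $H$-colorable, where $H\in\mathcal G$ is the core of $H_q$. Conversely, every $H$-colorable graph is a subgraph of a graph obtained from $H$ by duplications. It therefore belongs to $\mathcal G$.

Finally, let $u,v\in V(H)$. Glue two copies of $H$ by identifying $u$ in the first with $v$ in the second. The result has a homomorphism to $H$. Its restrictions to the two copies are automorphisms $\alpha,\beta$ with $\alpha(u)=\beta(v)$. So $H$ is vertex-transitive. □

*Example 2.* Suppose that a class as in Theorem 2 gives an LGG operator and contains all planar graphs. It contains $K_4$, and hence all 4-colorable graphs. By the four color theorem [9], the 4-colorable graphs form the least such class.

## 6 The Least LGG Extension of Treewidth-k Clauses

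We return to arbitrary monotone sets of clauses.

**Theorem 3.** *For every $k\ge1$, the set of $(k+1)$-colorable clauses is the least LGG extension of $\mathcal T_k$.*

An extension need not be closed under gluing, so we cannot duplicate vertices one at a time. Instead we multiply all vertices of a $(k+1)$-clique at once, using a lemma on hypergraphs.

Let $\mathcal E$ be a finite family of $r$-element sets, called *edges*, and let $V(\mathcal E)$ be their union. Suppose that every vertex has a *type* in a finite set $I$. We call $\mathcal E$ *$I$-rich* if

- it is nonempty and the vertices of each edge have distinct types, and
- whenever $x\in f\in\mathcal E$ and $i\in I$ is not the type of a vertex of $f\setminus\{x\}$, there is a vertex $y$ of type $i$ with $(f\setminus\{x\})\cup\{y\}\in\mathcal E$.

We call the second condition the *exchange condition*. It implies that every type in $I$ occurs.

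Fix integers $t\ge2$ and $N\ge1$. A *labeling over* a coloring $c:V(\mathcal E)\to[t]$ is a map $\sigma:V(\mathcal E)\to[t]\times[N]$ whose first coordinate is $c$. Its *image* is the set of all tuples $(\sigma(x_1),\dots,\sigma(x_r))$ with $\{x_1,\dots,x_r\}\in\mathcal E$. A *box* is a Cartesian product of sets of size $t$. We call $c$ *forcing* if the image of every labeling over $c$ contains a box.

**Lemma 3.** *For all $r\ge1$, $t\ge2$, $N\ge1$ and $\delta>0$, there is $M_0\ge r$ with the following property. If $|I|\ge M_0$ and $\mathcal E$ is an $I$-rich family of $r$-element sets, then a uniformly random coloring $c:V(\mathcal E)\to[t]$ is forcing with probability at least $1-\delta$.*

*Proof.* Write $M=|I|$. We use induction on $r$. For $r=1$, every surjective coloring is forcing, so the probability of failure is at most $t(1-1/t)^M$.

Let $r\ge2$, and let $m$ be the threshold for $r-1$, $t$, $N$ and $\delta/4$. Assume $M>m$. Let $J$ consist of the $m$ least frequent types, let $S$ be the set of vertices with types in $J$, and put $R=V(\mathcal E)\setminus S$. Then
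$$|R|\ge M-m,\qquad |S|\le\frac{m}{M-m}\,|R|.$$
For $v\in R$, put $\mathcal E_v=\{f\subseteq S:f\cup\{v\}\in\mathcal E\}$. This family is nonempty. Indeed, since $m\ge r-1$, we can start from an edge containing $v$ and exchange its other vertices, one at a time, for vertices with types in $J$. The family also inherits the exchange condition for types in $J$. So it is $J$-rich.

Call $v\in R$ *good* if the restriction of $c$ to $V(\mathcal E_v)$ is forcing for $\mathcal E_v$. This depends only on $c|_S$ and fails with probability at most $\delta/4$. By Markov's inequality, at least half of $R$ is good with probability at least $1-\delta/2$. Fix such a coloring $c|_S$. The colors on $R$ are still independent and uniform.

Suppose that a labeling $\sigma$ over $c$ has an image $Q$ containing no box, and put $\rho=\sigma|_S$. There are at most $N^{|S|}2^{(tN)^r}$ possible pairs $(\rho,Q)$. We fix one and bound the probability that it arises in this way.

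For each good $v$, choose a box $\beta_v$ in the image of $\rho$ on $\mathcal E_v$, and put
$$L_v=\{u\in[t]\times[N]:\beta_v\times\{u\}\subseteq Q\}.$$
Since $Q$ contains no box, $|L_v|\le t-1$. Any labeling $\sigma$ that extends $\rho$ and has image $Q$ satisfies $\sigma(v)\in L_v$. So $c(v)$ is confined to at most $t-1$ colors, determined by the fixed pair. The probability that this holds for all good $v$ is at most $(1-1/t)^{|R|/2}$.

For all sufficiently large $M$, we have $N^{m/(M-m)}\le(1-1/t)^{-1/4}$. The conditional probability that $c$ is not forcing is then at most
$$2^{(tN)^r}N^{|S|}(1-1/t)^{|R|/2}\ \le\ 2^{(tN)^r}(1-1/t)^{(M-m)/4}.$$
This is at most $\delta/2$ for all sufficiently large $M$. □

*Proof of Theorem 3.* Put $r=k+1$. The $r$-colorable clauses form a monotone set containing $\mathcal T_k$, and they have an LGG operator by Proposition 1.

Let $\mathcal X$ be any LGG extension of $\mathcal T_k$, and let $C$ be an $r$-colorable clause with $s$ variables over a vocabulary $\Sigma$. We must show that $C\in\mathcal X$. We may assume $s\ge1$, since ground clauses belong to $\mathcal T_k$.

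*Step 1: two applications of the LGG operator.* Since $k\ge1$, Lemma 1 applies to $\mathcal X$. Put $t=rs$. Apply the lemma to $\Sigma$ and new constants $a_1,\dots,a_t$. We obtain a clause $D\in\mathcal X$ with some number $N$ of variables. We call these marks *colors*.

Let $M$ be the threshold of Lemma 3 for $r$, $t$, $N$ and $\delta=1/2$. Apply Lemma 1 again, to the vocabulary $\Sigma'=\Sigma\cup\{a_1,\dots,a_t\}$ and $M$ further constants. We obtain $D'\in\mathcal X$. We call these new marks *types*.

*Step 2: a rich family in $D'$.* Let $\mathcal E_0$ consist of the $r$-element sets $f$ of typed variables of $D'$ that have distinct types and satisfy $K_{\Sigma'}(f)\subseteq D'$. Let $\mathcal E_{i+1}$ consist of those $f\in\mathcal E_i$ for which all exchanges required by the exchange condition, with $I=[M]$, can be made within $\mathcal E_i$. We claim that no $\mathcal E_i$ is empty.

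Let $T_0$ consist of one edge with types $1,\dots,r$. Obtain $T_{i+1}$ from $T_i$ as follows. For every $x\in f\in T_i$ and every type absent from $f\setminus\{x\}$, add a new vertex $y$ of that type and the edge $(f\setminus\{x\})\cup\{y\}$. Let $C_i$ be the clause $\bigcup_{f\in T_i}K_{\Sigma'}(f)$, with each variable marked by its type.

Joining each new edge to the edge from which it was obtained gives a tree decomposition of $C_i$ with bags of size $r$. Hence $C_i\in\mathcal T_k\subseteq\mathcal X$, and some substitution maps $C_i$ into $D'$. This substitution preserves types, so it is injective on each edge and maps $T_i$ into $\mathcal E_0$. By induction on $j\le i$, it maps $T_{i-j}$ into $\mathcal E_j$. This proves the claim.

The decreasing sequence $(\mathcal E_i)$ therefore stabilizes at an $[M]$-rich family $\mathcal E$.

*Step 3: deleting literals.* By Lemma 3, there is a forcing coloring $c:V(\mathcal E)\to[t]$. Consider the clause
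$$A=\bigcup_{f\in\mathcal E}K_\Sigma(f)\ \cup\ \{e(x,a_{c(x)}):x\in V(\mathcal E)\}.$$
The clause $K_{\Sigma'}(f)$ contains $e(x,a_i)$ for all $x\in f$ and all $i\in[t]$. So $A\subseteq D'$, and monotonicity gives $A\in\mathcal X$. Moreover, $A$ is a marked clause with respect to $\Sigma$ and the colors. Hence $A\theta\subseteq D$ for some $\theta$.

*Step 4: finding $C$ inside $D$.* Number the variables of $D$ from 1 to $N$, and identify each colored variable with the pair formed by its color and its number. Then $\theta$ is a labeling over $c$. Its image contains a box $U_1\times\dots\times U_r$, where each $U_i$ is a set of $t$ variables of $D$. Since $K_\Sigma(f)\theta=K_\Sigma(f\theta)$, we have
$$K_\Sigma(\{u_1,\dots,u_r\})\subseteq D\qquad\text{for all }u_1\in U_1,\dots,u_r\in U_r.$$
As $t=rs$, we can choose pairwise disjoint $s$-element sets $U_i'\subseteq U_i$.

Take a proper $r$-coloring of $C$. Rename the variables of $C$ injectively so that the $i$-th class goes into $U_i'$. Each literal now contains at most one variable from each $U_i'$, so it belongs to one of the clauses $K_\Sigma(\{u_1,\dots,u_r\})$ above. Thus the renamed clause is a subset of $D$, and $C\in\mathcal X$. □

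**Corollary 1.** *Let $k\ge1$. The set $\mathcal T_k$ has no LGG operator. In every LGG extension of $\mathcal T_k$, θ-subsumption is NP-hard, even when both clauses belong to the extension.*

*Proof.* The graph $K_{k+1,k+1}$ is bipartite and has treewidth $k+1$. By Theorem 3, $\mathcal T_k$ is therefore not an LGG extension of itself.

For the second statement, fix a constant $a$. Given a graph $G$, let $C_G$ contain $e(v,a)$ for each vertex $v$. For each ordered pair $(u,v)$ of adjacent vertices, add a new variable $w_{uv}$ and the literals $e(u,w_{uv})$ and $e(w_{uv},v)$. The clause $C_G$ is bipartite, so it belongs to the extension. Finally, $C_G\preceq_\theta C_{K_3}$ holds exactly when $G$ is 3-colorable. □

*Remark 1.* Theorem 3 also applies up to θ-equivalence, for instance to sets of reduced clauses. Suppose that $\mathcal X$ has an LGG operator, and that all clauses of $\mathcal T_k$ and all subsets of members of $\mathcal X$ are θ-equivalent to members of $\mathcal X$. Adding these clauses creates no new equivalence class and yields an LGG extension of $\mathcal T_k$. So every $(k+1)$-colorable clause is θ-equivalent to a member of $\mathcal X$.

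## 7 Conclusions

We asked how far the set of treewidth-$k$ clauses is from having an LGG operator. If deleting literals is to remain a permitted generalization step, one must admit all $(k+1)$-colorable clauses, and these suffice. A learner that keeps all treewidth-1 clauses must therefore give up closure under deleting literals, LGG inside the set, or (unless P = NP) polynomial-time θ-subsumption. Bounded LGG [8] gives up the second. Our lower bounds use an unlimited supply of constants to mark variables. We leave open what happens over a fixed finite vocabulary.

## References

1. N. Alon. Degrees and choice numbers. *Random Struct. Algorithms*, 16(4):364–368, 2000.
2. P. Barceló, M. Romero, and T. Zeume. A more general theory of static approximations for conjunctive queries. arXiv:1904.00934, 2019.
3. V. Dalmau, P. G. Kolaitis, and M. Y. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. In *CP*, pages 310–326, 2002.
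4. P. Erdős. Graph theory and probability. *Canad. J. Math.*, 11:34–38, 1959.
5. P. Hell and J. Nešetřil. *Graphs and Homomorphisms.* Oxford University Press, 2004.
6. T. Horváth and G. Turán. Learning logic programs with structured background knowledge. *Artif. Intell.*, 128(1-2):31–97, 2001.
7. O. Kuželka and J. Ramon. A note on restricted forms of LGG. In *ILP, Late Breaking Papers*, 2015.
8. O. Kuželka, A. Szabóová, and F. Železný. Bounded least general generalization. In *ILP*, pages 116–129, 2012.
9. K. Appel and W. Haken. *Every Planar Map Is Four Colorable.* Contemporary Mathematics 98, AMS, 1989.
10. J. Nešetřil and P. Ossona de Mendez. Cuts and bounds. *Discrete Math.*, 302:211–224, 2005.
11. G. Plotkin. A note on inductive generalization. *Machine Intelligence*, 5:153–163, 1970.
12. E. R. Scheinerman and D. H. Ullman. *Fractional Graph Theory.* Wiley, 1997.
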